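# Sharp limits on the two-level convergence of backward Euler multigrid-reduction-in-time over nonuniform temporal meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue et al. [Comput. Math. Appl. 89 (2021) 57–67] computed the two-level convergence bound of multigrid-reduction-in-time (MGRIT) with FCF-relaxation on a given nonuniform temporal mesh. We determine how far this bound can be lowered by the choice of the mesh. Backward Euler is used on both levels, every coarse interval consists of $m\ge2$ equal fine steps, and the worst case is taken over all positive spatial eigenvalues. For a single FCF iteration, the uniform mesh is asymptotically optimal among all meshes whose first step tends to zero. For many iterations it is not optimal. We find the best asymptotic factor exactly, for F- and FCF-relaxation, in terms of a Mellin transform, and construct periodic meshes that approach it. Numerically, the classical large-$m$ factors $0.298$ and $0.112$ become about $0.091$ and $0.018$. If the ratio of the largest to the smallest step is at most $K$, the excess over the optimum is of order $1/\log^2K$, and we identify its constant. The bounds apply to unsteady fractional Laplacian problems, the lower bounds under sufficient spatial resolution.

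**Keywords:** fractional Laplacian, multigrid-in-time, parareal, nonuniform mesh, lower bound, Mellin transform.

## 1. Introduction

Evolution equations with a fractional Laplacian describe anomalous diffusion. Our model problem is

$$
\partial_tu+(-\Delta)^{\alpha/2}u=f\quad\text{in }\Omega\times(0,T],\qquad u(\cdot,0)=\psi_0, \tag{1.1}
$$

where $0<\alpha<2$ and $(-\Delta)^{\alpha/2}$ is the spectral power of the Dirichlet Laplacian on a bounded Lipschitz domain. When (1.1) is discretized through the Caffarelli–Silvestre extension [1], each implicit step is an elliptic solve in one extra dimension. Parallel-in-time methods such as parareal [2] and MGRIT [3] are therefore attractive.

Their two-level convergence is well understood on uniform meshes. For backward Euler and large coarsening factors, the analyses of Gander and Vandewalle [4] and Dobrev et al. [5] give the factor $0.298$ for F-relaxation (parareal) and $0.112$ for FCF-relaxation. Southworth [6] proved that such bounds are tight. Jin, Lin and Zhou [7] obtained smaller factors by changing the coarse integrator.

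Time-dependent propagators were treated in [6, 8, 9], and Wu and Zhou [10] studied nonuniform fine grids under a uniform coarse grid. Closest to this paper, Yue et al. [11] expressed the single-iteration FCF bound for (1.1) through the smallest eigenvalue of a mesh-dependent tridiagonal matrix. These results evaluate or estimate the factor on a given mesh. We know of no earlier result that minimizes it over meshes.

We solve this minimization for backward Euler, with equally subdivided coarse intervals and in the worst case over positive spatial eigenvalues.

- **One iteration (Theorem 1).** The FCF bound of [11] is at least $1-C\sqrt{H_1/T}$ times the uniform-mesh constant, where $H_1$ is the first coarse step and $C$ is absolute.
- **Many iterations (Theorem 2).** There is an explicit threshold $\rho^*$, strictly below the uniform-mesh constant. No sequence of meshes with vanishing mesh size converges uniformly at a rate below $\rho^*$. Every rate above $\rho^*$ is achieved, up to a constant prefactor, by periodic meshes.

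Section 2 fixes the setting. Section 3 proves the two theorems and applies them to (1.1), to unequal fine steps, and to the placement of C-points on a uniform fine grid. Section 4 evaluates the constants, and Section 5 concludes.

## 2. Mathematical preliminaries

### 2.1. The two-level residual propagation operator

Let the spatial operator be self-adjoint and positive, with eigenvalues $\sigma_\omega$. In [11, Section 3.3] it is a matrix $M_s^{-1}Q_s$, and the norm used there is the one induced by the mass matrix $M_s$.

A *mesh* is a list of positive coarse steps $H_1,\dots,H_n$ with sum $T$. We put $H=\max_iH_i$. Each coarse interval is divided into $m\ge2$ equal fine steps. Define

$$
\lambda(x)=(1+x/m)^{-m},\qquad \mu(x)=(1+x)^{-1},\qquad d=\mu-\lambda .
$$

We allow $m=\infty$, meaning $\lambda(x)=e^{-x}$, and write $\varepsilon=1/m$. A subscript $i$ denotes evaluation at $x=\sigma H_i$. Thus $\lambda_i$ and $\mu_i$ are the fine and coarse propagators of the mode $\sigma$ across the $i$-th coarse interval.

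Let $L_\lambda$ be the matrix, indexed by $0,\dots,n$, whose only nonzero entries are $(L_\lambda)_{i,i-1}=\lambda_i$. Define $L_\mu$ and $L_d$ likewise. The residual at the C-points is propagated by [6, 11]

$$
\mathcal T_\nu=(I-\mathcal A_\Delta\mathcal S_\Delta^{-1})(I-\mathcal A_\Delta)^\nu ,
$$

with $\nu=0$ for F-relaxation and $\nu=1$ for FCF-relaxation. On the mode $\sigma$ we have $\mathcal A_\Delta=I-L_\lambda$ and $\mathcal S_\Delta=I-L_\mu$. Hence $\mathcal T_\nu$ acts as $-P_\nu(\sigma)$, where

$$
P_\nu(\sigma)=L_d(I-L_\mu)^{-1}L_\lambda^\nu,\qquad 
\|\mathcal T_\nu^k\|=\sup_\omega\|P_\nu(\sigma_\omega)^k\|. \tag{2.1}
$$

Norms of scalar matrices are spectral norms. The quantity computed in [11, Theorem 1] is $\|\mathcal T_1\|$. We let $\sigma$ range over $(0,\infty)$ and return to the actual spectrum in Subsection 3.3.

### 2.2. The uniform-mesh constants

Put

$$
J=\frac d\mu,\qquad \varphi_\nu=\frac{\lambda^\nu d}{1-\mu}=\frac{\lambda^\nu J}{x},\qquad \bar\rho_\nu=\max_{x>0}\varphi_\nu(x).
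$$

Differentiating $J=1-(1+x)\lambda$ gives

$$
J(x)=(1-\varepsilon)\int_0^xu\,w(u)\,du,\qquad w(u)=\frac{\lambda(u)}{1+\varepsilon u},\qquad -\frac{w'(u)}{w(u)}=\frac{1+\varepsilon}{1+\varepsilon u}. \tag{2.2}
$$

Therefore $0<J\le\min\{1,x^2/2\}$, $\bar\rho_\nu<1$, and $d(x)/x^2$ is decreasing. We also have $e^{-x}\le\lambda\le(1+x/2)^{-2}$, so $J\ge x^2/(2+x)^2$.

The matrix $P_\nu$ is entrywise nonnegative. Since $d_i\le1-\mu_i$, its column sums telescope and are at most $1$. On a uniform mesh its row and column sums are at most $\bar\rho_\nu$, which gives the classical estimate $\|P_\nu(\sigma)\|\le\bar\rho_\nu$ of [4, 5].

**Lemma 1.** *The function $\varphi_\nu$ increases strictly from $0$ to its maximum and then decreases strictly to $0$. The maximizer $x_*$ of $\varphi_1$ lies in $[3/5,2/3]$.*

**Proof.** We have $J=\frac12(1-\varepsilon)x^2\lambda E$, where

$$
E(x)=1+\sum_{j\ge3}\frac{2x^{j-2}}{j!}\prod_{l=2}^{j-1}(1-l\varepsilon).
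$$

Each product lies in $[0,1-2\varepsilon]$. By (2.2),

$$
\frac{x\varphi_\nu'}{\varphi_\nu}=\frac{2-(1+(\nu+\varepsilon)x)E}{(1+\varepsilon x)E}.
$$

The function $(1+(\nu+\varepsilon)x)E$ increases strictly from $1$ to $\infty$, which proves the first claim.

Let $\nu=1$. Since $E(3/5)\le1+(1-2\varepsilon)/4$, this function is at most $(40-\varepsilon-6\varepsilon^2)/20\le2$ at $x=3/5$. Since $E(2/3)\ge1+2(1-2\varepsilon)/9$, it is at least $2+(1-2\varepsilon)(1+4\varepsilon)/27\ge2$ at $x=2/3$. ∎

## 3. Two-level lower bounds and optimal temporal meshes

### 3.1. A single iteration with FCF-relaxation

In this subsection $c$ and $C$ are positive absolute constants. The argument has four stages.

**S1. A scalar barrier.** Set

$$
p=\frac{\lambda(x_*)^2}{1-\mu(x_*)},\qquad q=\frac p{\bar\rho_1^2}=\frac{1-\mu(x_*)}{d(x_*)^2}.
$$

Lemma 1 gives $\frac52e^{-4/3}\le p\le\frac83(10/13)^4$, so $1/2<p<0.94$. We claim that $qd^2=1$ has a smallest positive root $x_1<3/2$, and that

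$$
F(x):=\lambda^2+\frac{\mu^2p}{1-qd^2}\ \ge\ p\qquad(0\le x<x_1). \tag{3.1}
$$

For $u\le1$, (2.2) gives $-w'/w\le3/(2+u)$. Hence $w(u)\le w(x)(2+x)^3/(2+u)^3$ for $u\le x\le1$, and integration yields

$$
\frac{J'}J\ge\frac4{x(2+x)}=\Big(\log\frac{x^2}{(2+x)^2}\Big)'\qquad(0<x\le1). \tag{3.2}
$$

It follows that $d$ and $d^2/(1-\mu)=J^2/(x(1+x))$ increase on $(0,1]$, and that $d(1)/d(2/3)\ge40/27$. As $x_*\le2/3$, we obtain

$$
qd(1)^2\ge\tfrac25\big(\tfrac{40}{27}\big)^2>\tfrac78 .
$$

On $[1,3/2]$ we have $-w'/w\le1$, so $J'(u)\ge ue^{1-u}J'(1)\ge0.9J'(1)\ge1.2J(1)$. Thus

$$
\frac{d(x)}{d(1)}\ge\frac{2(1+1.2(x-1))}{1+x}\ge1\qquad(1\le x\le\tfrac32).
$$

The middle expression equals $1.28$ at $x=3/2$, which proves $x_1<3/2$. For $1\le x<x_1$ we get $0<1-qd^2<1/8<\mu^2$, so (3.1) holds there.

On $[0,\min\{1,x_1\})$ we show that $F$ is convex in the variable $\log(1+x)$. Let $\mathcal D=(1+x)\frac{\mathrm d}{\mathrm dx}$ and $\zeta=(1+x)/(1+\varepsilon x)$, so that $1\le\zeta\le2/(1+\varepsilon)$. Then

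$$
\mathcal D\mu=-\mu,\qquad \mathcal D\lambda=-\zeta\lambda,\qquad \mathcal D\zeta=\zeta-\varepsilon\zeta^2 ,
$$

and consequently

$$
\mathcal D^2(\lambda^2)=(4\zeta^2-2\zeta+2\varepsilon\zeta^2)\lambda^2>0,\qquad 
\mathcal D^2d+\mathcal Dd=\zeta\lambda\,(2-(1+\varepsilon)\zeta)\ge0 .
$$

By (3.2), $\mathcal Dd\ge d$. Therefore $\mathcal D^2(d^2)\ge2\mathcal Dd\,(\mathcal Dd-d)\ge0$, and $-\log(1-qd^2)$ is convex. Since $\log\mu^2$ is linear, the second term of $F$ is log-convex. So $F$ is convex.

Finally, $qd(x_*)^2=1-\mu(x_*)<1$, so $x_*<x_1$. Substitution at $x_*$ gives

$$
F=p,\qquad \mathcal DF=2p(1-\mu)\,\mathcal D\log\varphi_1=0 .
$$

This proves (3.1).

**S2. A Riccati recursion.** Let $\sigma_0=1/(100H)$ and $0<\delta\le1$. Suppose that

$$
\|P_1(\sigma)\|\le(1-\delta)\bar\rho_1\qquad\text{for all }\sigma\ge\sigma_0. \tag{3.3}
$$

Let $B_i$ be the strictly lower triangular $i\times i$ matrix with entries $d_l\mu_{l-1}\cdots\mu_{j+1}\lambda_j$ for $1\le j<l\le i$. It is a submatrix of $P_1$. Let $b_i\in\mathbb R^i$ have entries $\mu_i\cdots\mu_{j+1}\lambda_j$. With $\beta=(1+\delta)/\bar\rho_1^2$, (3.3) implies

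$$
Z_i:=I-\beta B_i^TB_i\succeq\delta I .
$$

Define $p_i(\sigma)=b_i^TZ_i^{-1}b_i$ for $\sigma\ge\sigma_0$. We have

$$
Z_{i+1}=\operatorname{diag}(Z_i-\beta d_{i+1}^2b_ib_i^T,\,1),\qquad b_{i+1}=(\mu_{i+1}b_i,\ \lambda_{i+1}).
$$

Positive definiteness and the Sherman–Morrison formula give

$$
\beta d_{i+1}^2p_i<1,\qquad p_{i+1}=\lambda_{i+1}^2+\frac{\mu_{i+1}^2p_i}{1-\beta d_{i+1}^2p_i},\qquad p_1=\lambda_1^2. \tag{3.4}
$$

This is the standard Riccati recursion of the bounded real lemma in control theory.

**S3. The barrier is crossed at increasing values of $\sigma$.** If $\sigma H_i\le1/100$, then $p_i\ge\lambda_i^2>0.98>p$. This applies at $\sigma=\sigma_0$. Also $p_i\le|b_i|^2/\delta\to0$ as $\sigma\to\infty$. So there is a first point $s_i>\sigma_0$ with $p_i(s_i)=p$, and

$$
s_iH_i>1/100. \tag{3.5}
$$

Let $i<n$. On $[\sigma_0,s_i]$ we have $p_i\ge p$, so (3.4) gives $qd(\sigma H_{i+1})^2<1$. The argument $\sigma H_{i+1}$ starts below $x_1$ and therefore never reaches it. In particular,

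$$
s_iH_{i+1}<x_1<3/2. \tag{3.6}
$$

By (3.1) and (3.4), $p_{i+1}>p$ on $[\sigma_0,s_i]$. Hence $s_{i+1}>s_i$.

We also have a definite gain at $s_i$:

$$
p_{i+1}(s_i)\ge p+c\delta. \tag{3.7}
$$

Indeed, put $x=s_iH_{i+1}$. If $x\le1/100$, the gain exceeds $0.04$. Otherwise (3.4) gives $p_{i+1}(s_i)\ge F(x)+\delta\mu^2pqd^2$, and $\mu^2pqd^2\ge c$ on $[1/100,3/2]$.

**S4. The crossing points grow geometrically.** Let $\sigma\in[s_i,s_{i+1}]$, and let a dot denote differentiation in $\log\sigma$. By (3.5) and the monotonicity of the $s_j$, we have $\mu_j\le100/101$ for all $j\le i$. Moreover $|\dot\mu_j|\le\mu_j$, $|\dot\lambda_j|\le1$ and $|\dot d_j|\le2$ for every $j$.

An entry of $\dot B_{i+1}$ or $\dot b_{i+1}$ that comes from a product with $l$ factors $\mu_j$ is thus at most $C(l+1)(100/101)^l$ in modulus. Summing over rows and columns gives $\|\dot B_{i+1}\|+|\dot b_{i+1}|\le C$.

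Put $z=Z_{i+1}^{-1}b_{i+1}$, so that $\delta|z|^2\le p_{i+1}$. Then

$$
\dot p_{i+1}=2\dot b_{i+1}^Tz+2\beta\,(B_{i+1}z)^T\dot B_{i+1}z .
$$

Here $\beta\|B_{i+1}\|\le1/\bar\rho_1\le1/\varphi_1(1)\le9e$ and $p_{i+1}\ge p>1/2$. Hence $|\dot p_{i+1}|\le Cp_{i+1}/\delta$. By (3.7), $\log p_{i+1}$ drops by at least $c\delta$ between $s_i$ and $s_{i+1}$. Therefore

$$
s_{i+1}\ge e^{c\delta^2}s_i .
$$

Combining this with (3.5) and (3.6) bounds $H_i$ by a geometric sequence, and summation gives $T\le CH_1/\delta^2$. We have proved the following.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $m\in\{2,3,\dots,\infty\}$ and every mesh as in Subsection 2.1,*

$$
\sup_{\sigma\ge1/(100H)}\|P_1(\sigma)\|\ \ge\ \bar\rho_1\Big(1-C\sqrt{H_1/T}\Big).
$$

*If this supremum is at most $(1-\delta)\bar\rho_1$ with $\delta>0$, then $H_i\le150H_1e^{-c\delta^2(i-2)}$ for all $2\le i\le n$.*

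**Remark 1.** Uniform meshes satisfy $\|P_1(\sigma)\|\le\bar\rho_1$, so the constant $\bar\rho_1$ is sharp. A fixed improvement on it requires a first step comparable to $T$, followed by exponentially decaying steps.

### 3.2. Many iterations with F- or FCF-relaxation

Fix $\nu\in\{0,1\}$ and $m$, and write $P=P_\nu$. For $1\le K\le\infty$, let $\rho_\nu(K)$ be the infimum of all $\rho>0$ with the following property: there are a constant $C$ and a sequence of meshes with $H\to0$ and $H/\min_iH_i\le K$ on which

$$
\|P(\sigma)^k\|\le C\rho^k\qquad\text{for all }\sigma>0,\ k\ge1. \tag{3.8}
$$

Below, constants may depend on the fixed parameters, including the choice of a step pattern. They never depend on $n$, $\sigma$ or $k$, and in the lower bounds they do not depend on the mesh.

For $R>0$ define

$$
g(x,R)=\begin{cases}\mu+Rd,&\nu=0,\\[2pt] \tfrac12\big(\mu+\sqrt{\mu^2+4R\lambda d}\,\big),&\nu=1.\end{cases}
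$$

This is the positive root of $g^{\nu+1}=\mu g^\nu+R\lambda^\nu d$. Since $\lambda\le\mu$,

$$
\mu\le g\le\mu(1+RJ),\qquad 0<\partial_R\log g\le J,\qquad g>1\iff R\varphi_\nu>1. \tag{3.9}
$$

For $0<\theta<1$ consider the Mellin transform

$$
\mathcal M(\theta,R)=\int_0^\infty\frac{\log g(x,R)}{x^{1+\theta}}\,dx
=\int_0^\infty\frac{\log(g/\mu)}{x^{1+\theta}}\,dx-\frac{\pi}{\theta\sin\pi\theta}.
$$

By (3.9), the last integral lies in $[0,2R/\theta]$. So $\mathcal M\to-\infty$ as $\theta\to0$ or $\theta\to1$, locally uniformly in $R$. Further, $\mathcal M$ is smooth, increases strictly to $\infty$ with $R$, and is negative at $R=1/\bar\rho_\nu$. There is therefore a unique $R_*>1/\bar\rho_\nu$ with

$$
\max_{0<\theta<1}\mathcal M(\theta,R_*)=0. \tag{3.10}
$$

Let $\theta_*$ be a maximizer, and put $\rho_\nu^*=1/R_*$. We show in five stages that $\rho_\nu^*$ is the optimal factor.

**S5. A lower bound for every ordering of the steps.** Put $W=(I-L_\mu-RL_\lambda^\nu L_d)^{-1}$. Expanding in a finite Neumann series gives

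$$
\sum_{k\ge1}R^kP^k=RL_dWL_\lambda^\nu. \tag{3.11}
$$

With $g_l=g(\sigma H_l,R)$, we claim that

$$
W_{ij}\ge(1+R)^{-1/2}\prod_{j<l\le i}g_l\qquad(i\ge j). \tag{3.12}
$$

For $\nu=0$, $W_{ij}$ equals the product. For $\nu=1$, set $u_l=W_{lj}$, $v_j=0$, and $v_l=d_lu_{l-1}$ for $l>j$. Then $u_j=1$ and

$$
\binom{u_l}{v_l}=M_l\binom{u_{l-1}}{v_{l-1}},\qquad M=\begin{pmatrix}\mu&R\lambda\\ d&0\end{pmatrix}. \tag{3.13}
$$

The matrices $M_l$ need not commute, but they are all self-adjoint for one indefinite form. Indeed, because $\mu-d=\lambda$,

$$
Q=\begin{pmatrix}1&R\\R&-R\end{pmatrix}\qquad\text{gives}\qquad QM=\begin{pmatrix}\mu+Rd&R\lambda\\R\lambda&R^2\lambda\end{pmatrix}.
$$

Since $M^2=\mu M+R\lambda d\,I$, it follows that

$$
M^TQM-g^2Q=\mu\,Q(M-gI).
$$

The right side is symmetric and singular, and its $(2,2)$ entry is positive. So it is positive semidefinite. Iterating this inequality gives

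$$
(1+R)u_i^2-R(u_i-v_i)^2=(u_i,v_i)\,Q\,(u_i,v_i)^T\ge\prod_{j<l\le i}g_l^2 ,
$$

which proves (3.12). The form $Q$ plays the role of an extremal antinorm in the sense of [12].

**S6. From products to norms.** Define

$$
S(\sigma)=\sum_{i=1}^n\log g(\sigma H_i,R).
$$

Let $R>1/\bar\rho_\nu$ and $0<\rho<1/R$. We claim that, for every mesh and every $\sigma$,

$$
\|P(\sigma)^k\|\ge\rho^k\qquad\text{whenever }1\le k\le c\,S(\sigma). \tag{3.14}
$$

By Lemma 1 and (3.9), $\{g>1\}$ is an interval $(x_-,x_+)$ with $0<x_-<x_+<\infty$. The functions $d$ and $\lambda$ are bounded below on it, and $g\le1+R$ everywhere.

Suppose that $\|P^k\|<\rho^k$. The columns of all powers of $P$ have sum at most $1$, so every entry of $P^{lk+r}$ is at most $\rho^{lk}$. Every entry of (3.11) is therefore at most

$$
\frac{R^k}{(R-1)(1-R\rho)} .
$$

If at least two indices satisfy $g_l>1$, let $j<i$ be the first and the last. By (3.12), the $(i,j-\nu)$ entry of (3.11) is

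$$
Rd_iW_{i-1,j}\lambda_j^\nu\ge ce^{S(\sigma)}.
$$

Otherwise $e^{S(\sigma)}\le1+R$. In both cases $S(\sigma)\le Ck$, which proves (3.14).

**S7. Averaging over the modes.** Let $0<\rho<\rho_\nu^*$. Choose $R\in(R_*,1/\rho)$ and $\theta\in(0,1)$ with $\mathcal M(\theta,R)>0$. On any mesh,

$$
\int_0^\infty\frac{S(\sigma)}{\sigma^{1+\theta}}\,d\sigma=\mathcal M(\theta,R)\sum_iH_i^\theta\ge\mathcal M(\theta,R)\,TH^{\theta-1}.
$$

For $\sigma\le x_-/H$ we have $S(\sigma)\le0$, and $\int_{x_-/H}^\infty\sigma^{-1-\theta}d\sigma=(H/x_-)^\theta/\theta$. Hence some $\sigma>x_-/H$ satisfies

$$
S(\sigma)\ge\theta x_-^\theta\,\mathcal M(\theta,R)\,T/H. \tag{3.15}
$$

By (3.14), $\|P(\sigma)^k\|\ge\rho^k$ for all $1\le k\le cT/H$. Letting $H\to0$ gives $\rho_\nu(\infty)\ge\rho_\nu^*$.

**S8. From a distribution of step sizes to a mesh.** Suppose that a probability measure $\Pi$ on $[1,K]$, $K<\infty$, satisfies

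$$
\int\log g(\sigma h,R_0)\,d\Pi(h)\le0\qquad\text{for all }\sigma>0. \tag{3.16}
$$

For each $0<R<R_0$ we construct periodic meshes satisfying (3.8) with $\rho=1/R$.

By (3.9), the function

$$
\Theta(\sigma,h)=\frac{\log g(\sigma h,R)}{\log(1+K\sigma)}
$$

extends continuously to $[0,\infty]\times[1,K]$, with values $-h/K$ at $\sigma=0$ and $-1$ at $\sigma=\infty$. The extension is also jointly continuous in $R$ and in $m\in\{2,\dots,\infty\}$. As $R<R_0$, the integral $\int\Theta\,d\Pi$ is negative on the compact set $[0,\infty]$.

Approximate $\Pi$ weakly by averages of point masses. By uniform continuity there are rational $h_1,\dots,h_\ell\in[1,K]$ and $\delta>0$ with

$$
\sum_{j=1}^\ell\log g(\sigma h_j,R)\le-\delta\log(1+K\sigma)\qquad(\sigma>0). \tag{3.17}
$$

Fix an integer $N\ge(1+2R\ell)/\delta$. One period of the mesh consists of a block of $N$ steps $h_1$, then a block of $N$ steps $h_2$, and so on. Repeat the period any number of times. Rescaling the mesh to $[0,T]$ only rescales $\sigma$, so we omit it.

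Put $\chi=1+R\min\{1,K\sigma\}$, and note that $\chi\le(1+K\sigma)^{2R}$. Let $\hat g_l=\chi g_l$ if $l$ starts a block, and $\hat g_l=g_l$ otherwise. Then

$$
W_{ij}\le\prod_{j<l\le i}\hat g_l .
$$

For $\nu=0$ this is clear. For $\nu=1$, put $V_j=1$ and $V_l=u_l+R\lambda_lv_l/g_l\ge u_l$ for $l>j$. By (3.13),

$$
V_l=g_l\big(u_{l-1}+R\lambda_lv_{l-1}/g_l\big).
$$

Inside a block this equals $g_lV_{l-1}$. At the start of a block it is at most $\chi g_lV_{l-1}$, because $\lambda_l\le g_l$ and $v_{l-1}\le\min\{1,K\sigma\}\,u_{l-1}$. The latter follows from $u_l\ge\mu_lu_{l-1}$, which gives $v_l\le J_lu_l$.

By (3.17), the product of the $\hat g_l$ over a period is at most $(1+K\sigma)^{2R\ell-N\delta}\le(1+K\sigma)^{-1}$. Each factor is at most $(1+R)^2$. Hence

$$
W_{ij}\le C(1+K\sigma)^{-\lfloor(i-j)/(\ell N)\rfloor},\qquad \|W\|\le C\,\frac{1+K\sigma}{K\sigma}.
$$

Since $\|L_d\|\le K\sigma/(1+K\sigma)$, the matrix (3.11) has norm at most $C$. Its summands are entrywise nonnegative, so $\|P^k\|\le CR^{-k}$. Thus (3.16) implies $\rho_\nu(K)\le1/R_0$.

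As a first application, let $K>1$ and let $\Pi$ put equal mass on $1$ and $K$. At $R=1/\bar\rho_\nu$ we have $\log g\le0$, with equality at just one $x>0$. So $\int\Theta\,d\Pi<0$ on $[0,\infty]$, and this persists for slightly larger $R$. Hence $\rho_\nu(K)<\bar\rho_\nu$.

**S9. The asymptotically optimal distribution.** Write $\theta=\theta_*$ and

$$
G_R(u)=e^{-\theta u}\log g(e^u,R),\qquad G=G_{R_*}.
$$

By (3.10), $\int G=\int uG=0$. By Lemma 1 and (3.9), $G$ is negative, then positive, then negative. Following the cut criterion of Karlin and Novikoff [13], define

$$
\Gamma(u)=-\int_{-\infty}^u(u-v)G(v)\,dv=-\int_u^\infty(v-u)G(v)\,dv .
$$

Then $\Gamma''=-G$. The two formulas show that $\Gamma>0$ on the closed half-lines where $G\le0$. Between them $\Gamma$ is concave, so $\Gamma>0$ everywhere. In particular, with derivatives taken at $(\theta_*,R_*)$,

$$
b:=\int\Gamma=-\tfrac12\partial_\theta^2\mathcal M>0,\qquad a:=\partial_R\mathcal M>0 .
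$$

By (3.9), $G(u)\sim-e^{(1-\theta)u}$ at $-\infty$ and $G(u)\sim-ue^{-\theta u}$ at $+\infty$. Therefore

$$
\Gamma(u)\asymp e^{(1-\theta)u}\quad(u\le0),\qquad \Gamma(u)\asymp(1+u)e^{-\theta u}\quad(u\ge0). \tag{3.18}
$$

Let $L$ be large and $\eta=\pi/L$. Put $\psi(s)=\sin\eta s$ on $[0,L]$ and $\psi=0$ elsewhere. For fixed $\tau>0$ set

$$
R=R_*-\tau\eta^2b/a,\qquad Y(t)=\int G_R(t+s)\psi(s)\,ds .
$$

By (3.9), $\Delta_R=(G-G_R)/(R_*-R)$ satisfies $0\le\Delta_R(u)\le e^{-c|u|}$. Also $\int\Delta_R\to a$ as $\eta\to0$. Two integrations by parts give

$$
Y(t)=-\eta\big(\Gamma(t)+\Gamma(t+L)\big)+\eta^2\int\Big(\Gamma-\frac{\tau b}a\Delta_R\Big)(t+s)\,\psi(s)\,ds. \tag{3.19}
$$

Since $\psi$ is $\eta$-Lipschitz, the last integral equals

$$
(1-\tau+o(1))\,b\,\psi(-t)+O(\eta) \tag{3.20}
$$

as $\eta\to0$, uniformly in $t$.

*The case $\tau>1$.* For $D\le-t\le L-D$ we have $\psi(-t)\ge2\eta D/\pi$. If $D$ is a sufficiently large constant and $\eta$ is small, (3.20) is negative in this range, and so is $Y$.

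For $t\ge-D$, discard two nonpositive terms in (3.19) and use $\psi(s)\le\eta s$. By (3.18),

$$
Y(t)\le-\eta\Gamma(t)+\eta^3\int_0^\infty s\,\Gamma(t+s)\,ds\le-\eta(1-C\eta^2)\Gamma(t)\le0 .
$$

For $t+L\le D$ the same argument applies, with $\Gamma(t+L)$ and $\psi(s)\le\eta(L-s)$.

Thus $Y\le0$ on $\mathbb R$. With $K=e^L$, $\sigma=e^t$ and $h=e^s$, this is exactly (3.16) for $R_0=R$ and

$$
d\Pi(h)\ \propto\ h^{-1-\theta_*}\sin\Big(\frac{\pi\log h}{\log K}\Big)\,dh,\qquad1\le h\le K. \tag{3.21}
$$

Stage S8 now gives, for large $K$,

$$
\frac1{\rho_\nu(K)}\ge R_*-\frac{\tau\pi^2b}{a\log^2K}.
$$

*The case $\tau<1$.* Fix $0<\gamma<1$, and let $\mathcal I$ be the interval of $t$ with $\gamma L/2\le-t\le(1-\gamma/2)L$. On $\mathcal I$ we have $\psi(-t)\ge\sin(\gamma\pi/2)$ and $\Gamma(t)+\Gamma(t+L)=O(e^{-c\gamma L})$. By (3.19) and (3.20), $Y>0$ on $\mathcal I$ for large $L$.

Put $K=e^{(1-\gamma)L}$. Any mesh with step ratio at most $K$ can be rescaled so that all $\log H_i$ lie in $\mathcal I$. Then

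$$
\int S(e^s)\,e^{-\theta s}\psi(s)\,ds=\sum_iH_i^\theta\,Y(\log H_i)\ge c_Kn
$$

with $c_K>0$. Since $\int e^{-\theta s}\psi\le1/\theta$, some $\sigma$ has $S(\sigma)\ge\theta c_Kn$. Letting $n\to\infty$ in (3.14) gives

$$
\frac1{\rho_\nu(K)}\le R_*-\frac{\tau(1-\gamma)^2\pi^2b}{a\log^2K}.
$$

We may take $\tau$ arbitrarily close to $1$ in both cases, and $\gamma$ arbitrarily small. Stages S5–S9 therefore prove the following.

**Theorem 2.** *Let $\nu\in\{0,1\}$ and $m\in\{2,3,\dots,\infty\}$. Consider meshes as in Subsection 2.1, and let $\rho_\nu^*=1/R_*$ be defined by (3.10).*

1. *For every $0<\rho<\rho_\nu^*$ there is $c>0$ such that every mesh has a mode $\sigma\ge c/H$ with $\|P_\nu(\sigma)^k\|\ge\rho^k$ for all $1\le k\le cT/H$.*
2. *For every $\rho>\rho_\nu^*$ there are a finite pattern of steps and a constant $C$ such that (3.8) holds on every mesh obtained by repeating and rescaling the pattern. Hence $\rho_\nu(\infty)=\rho_\nu^*$.*
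3. *For every $K>1$ we have $\rho_\nu(K)<\bar\rho_\nu$. As $K\to\infty$,*

$$
\rho_\nu(K)=\rho_\nu^*\Big(1+\frac{\kappa+o(1)}{\log^2K}\Big),\qquad 
\kappa=-\frac{\pi^2\,\partial_\theta^2\mathcal M(\theta_*,R_*)}{2R_*\,\partial_R\mathcal M(\theta_*,R_*)}>0 .
$$

**Remark 2.** The two theorems are compatible because of the prefactor in (3.8). For $\nu=1$, Theorem 1 forces $C\ge\bar\rho_1/\rho$. The prefactor in our construction may be very large, and we claim no saving at practical tolerances.

**Remark 3.** Cycling through step sizes, so that each mode is damped by some of them, is a classical idea in alternating direction iterations [14]. The sine profile in (3.21) and the $1/\log^2K$ correction parallel the Brunet–Derrida analysis of fronts with a cutoff [15].

### 3.3. Application to the fractional Laplacian problem

The upper bound (3.8) holds for every spectrum by (2.1). In particular it holds for the finite element scheme of [11], uniformly in $\alpha$ and in the spatial mesh. The lower bounds need an eigenvalue near the mode exhibited.

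**Theorem 3.** *Let the spatial operator be $(-\Delta)^{\alpha/2}$ on $L^2(\Omega)$.*

1. *Fix $m$ and $k\ge1$. Along every sequence of meshes as in Subsection 2.1 with $H\to0$,*
$$
\liminf\|\mathcal T_1\|\ge\bar\rho_1,\qquad \liminf\|\mathcal T_\nu^k\|\ge(\rho_\nu^*)^k .
$$
*The same holds for self-adjoint spatial discretizations whose eigenvalues converge to the exact ones, if each temporal mesh is paired with a sufficiently fine spatial discretization.*
2. *Let $\rho$ exceed the value of $\rho_\nu^*$ for $m=\infty$. There are a finite list of coarsening factors and a constant $C$ with the following property. If the list is used periodically to select the C-points of a uniform fine grid containing a whole number of periods, then $\|\mathcal T_\nu^k\|\le C\rho^k$ for all $k$. This also holds for every self-adjoint positive spatial discretization.*

**Proof.** The functions $\lambda$, $\mu$ and $d/x^2$ are decreasing. So, entrywise,

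$$
P_\nu(\sigma')\ge(\sigma'/\sigma)^2P_\nu(\sigma)\qquad(0<\sigma'\le\sigma).
$$

The modes $\sigma$ supplied by Theorems 1 and 2 tend to infinity as $H\to0$. Let $\sigma'$ be the largest eigenvalue not exceeding $\sigma$. Weyl's law gives $\sigma_{\omega+1}/\sigma_\omega\to1$, hence $\sigma'/\sigma\to1$. This proves part 1 for the exact operator. The discrete case follows from the continuity of $P_\nu(\sigma)$ in $\sigma$.

For part 2, take (3.17) with $m=\infty$ and $1/\rho<R<R_*$. As the $h_j$ are rational, they have arbitrarily small common fine steps $h_0$, with integers $m_j=h_j/h_0$. By the continuity of $\Theta$ in $m$, (3.17) remains true with $\delta/2$ when $h_0$ is small and the $j$-th term is evaluated with $m=m_j$. The rest of Stage S8 only needs $m$ to be constant within each block. ∎

Part 2 shows that the smaller asymptotic factor can be obtained without changing the discrete solution.

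**Remark 4 (Unequal fine steps).** Let $m$ be finite. Suppose that every fine step in the $i$-th coarse interval is at least $\xi H_i/m$, for some $0<\xi\le1$ and all $i$. The fine propagator is then $\tilde\lambda=\prod_j(1+y_jx)^{-1}$, where the weights $y_j\ge\xi/m$ sum to $1$.

This function is convex in $y$ and lies between $\lambda$ and $\mu$ on the whole simplex. Writing $y$ as $\xi$ times the uniform weights plus $1-\xi$ times another weight vector gives $\mu-\tilde\lambda\ge\xi d$. The corresponding matrix (2.1) is therefore entrywise at least $\xi P_\nu$. So the lower bounds for $k$ iterations remain valid with an extra factor $\xi^k$.

Some such loss is unavoidable. The two propagators coincide in the limit where one fine step fills each coarse interval.

**Remark 5.** The experiments in [11] show factors that decrease with the number of time steps. They use a fixed spatial mesh, for which $\|\mathcal T_\nu\|\le\sigma_{\max}H/2$ on uniform temporal meshes. By Theorem 3, this decay to zero does not survive sufficient spatial refinement, whatever coarse mesh is used.

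## 4. Numerical illustrations

**Example 1.** Let $\nu=0$ and $m=2$, so that $\bar\rho_0=1/8$. With $y=x/2$,

$$
g=\frac{(1+y)^2+Ry^2}{(1+2y)(1+y)^2},\qquad 
\mathcal M(\theta,R)=\frac{2^{1-\theta}\pi}{\theta\sin\pi\theta}\Big(\operatorname{Re}\,(1+\mathrm i\sqrt R)^\theta-1-2^{\theta-1}\Big).
$$

Equation (3.10) gives $R_*\approx21.8$.

Two step sizes already give an explicit gain. For $R=9$, the denominator of $g(x)g(6x)$ exceeds its numerator by

$$
y\big[(14-113y+300y^2)+y^2(134-924y+2520y^2)+864y^5\big].
$$

Both quadratics have negative discriminant. So (3.16) holds for equal masses at $1$ and $6$, and $\rho_0(6)\le1/9$.

**Example 2.** Table 1 compares the two constants. The last three values of $\rho_\nu^*$ were obtained from (3.10) by the trapezoidal rule in $\log x$. They are uncertified approximations and are not used in any proof.

*Table 1. Asymptotic convergence factors.*

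| Relaxation | $m$ | Uniform mesh, $\bar\rho_\nu$ | Infimum over meshes, $\rho_\nu^*$ |
|---|---|---|---|
| F | $2$ | 0.125 | 0.046 |
| F | $\infty$ | 0.298 | 0.091 |
| FCF | $2$ | 0.053 | 0.012 |
| FCF | $\infty$ | 0.112 | 0.018 |

In the last row $\theta_*\approx0.71$ and $\kappa\approx150$. Coming close to the optimum therefore requires a very wide range of step sizes.

## 5. Conclusions

We have determined how much the temporal mesh can improve two-level MGRIT with backward Euler and equally subdivided coarse intervals, in the worst case over positive eigenvalues. The single-iteration FCF bound of [11] cannot be asymptotically improved beyond its uniform-mesh value. The asymptotic factor can be improved, and its infimum is $\rho_\nu^*$. We do not know whether the remainder $\sqrt{H_1/T}$ in Theorem 1 is optimal, nor which meshes are best for a fixed number $k\ge2$ of iterations.
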